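\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{Dimension-Free and Minimax Community Detection Guarantees for Node2Vec}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
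\maketitle

\begin{abstract}
Node2vec represents the nodes of a network by vectors, which are often clustered with $k$-means. Davison, Morgan and Ward proved that this is weakly consistent in block models, under restrictions on the sparsity, the embedding dimension and the hyperparameters. We study norm-constrained minimizers of the node2vec loss on sparse degree corrected block models, for arbitrary walk parameters, window size and unigram exponent, assuming only that the average degree $D$ diverges. In every embedding dimension $d$ at least the number of communities, $k$-means misclassifies a proportion $O_p(1/D)$ of the nodes. For DeepWalk the inner products converge in mean square at rate $\min\{d/D,D^{-1/2}\}$, with a matching lower bound for overparameterized $d\le\sqrt D$. When $d$ equals the rank of the limit, the misclassification rate is exponentially small. In the planted partition model it then attains the minimax exponent, and recovery is exact down to the information-theoretic threshold.
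\end{abstract}

\section{Introduction}

A common way to analyze a large network is to assign a vector to each node and pass these vectors to a standard learning algorithm. DeepWalk \cite{perozzi} and node2vec \cite{grover} learn the vectors from random walks. They use a logistic loss to distinguish pairs of nodes which are close on a walk from pairs produced by negative sampling \cite{mikolov}. The stochastic block model (SBM) \cite{holland} and its degree corrected version (DCSBM) \cite{karrer} provide a basic test of such a method: clustering the vectors should recover the communities.

Davison, Morgan and Ward \cite{dmw} proved a result of this kind for minimizers of the node2vec loss. Write $n\rho_n$ for the order of the average degree and $d$ for the embedding dimension. For DeepWalk with $n\rho_n\gg\log n$, they bound the mean squared error of the inner products by
\begin{equation}\label{eq:old}
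O_p\Big(\big(\max\{\log n,d\}/(n\rho_n)\big)^{1/2}\Big).
\end{equation}
They obtain the same bound for the misclassification rate when $d$ equals the rank of the limit. For general walk parameters they prove consistency, without a rate, for an SBM with $\rho_n=n^{-a}$ and $a$ small. Degree correction is covered only for DeepWalk with unigram exponent $\alpha=1$, and the window size is one throughout.

In applications $d$ is often larger than the average degree, the window is longer, and $\alpha=3/4$ is used on networks with heterogeneous degrees. The full range of hyperparameters, better rates and strong consistency are all listed as open problems in \cite{dmw}. This paper addresses them.

\subsection{Summary of main results}

For two balanced communities our results take the following form.

\begin{theorem}[Informal]
Give each node one of two labels uniformly at random and a bounded degree parameter $\theta_i$. Join $i$ and $j$ with probability $\rho_n\theta_i\theta_j\tilde p$ if their labels agree and $\rho_n\theta_i\theta_j\tilde q$ otherwise, where $\tilde p\ne\tilde q$, $\rho_n\to0$ and $n\rho_n\to\infty$. Fix any hyperparameters, and apply $k$-means to a minimizer of the node2vec loss.

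For every $d\ge2$, however large, the proportion of misclassified nodes is $O_p(1/(n\rho_n))$. If $\theta_i\equiv1$, $d=2$, and there are at least as many negative as positive samples, this proportion is at most
\[
\exp\big\{-(1-o_p(1))\,n\rho_n(\sqrt{\tilde p}-\sqrt{\tilde q})^2/2\big\}.
\]
\end{theorem}

The formal statements are in Section~\ref{sec:results}. They improve on \cite{dmw} in four ways.
\begin{enumerate}[label=\roman*)]
\item \emph{Scope.} We allow all walk parameters, windows and unigram exponents in the DCSBM, as soon as $n\rho_n\to\infty$. This condition is necessary for weak consistency, since at bounded degree a positive fraction of nodes are isolated.
\item \emph{Rates in every dimension.} For DeepWalk we replace \eqref{eq:old} by $\min\{d/(n\rho_n),(n\rho_n)^{-1/2}\}$, and we prove a matching lower bound up to $d=(n\rho_n)^{1/2}$. For all walk parameters, the clustering error is $O_p(1/(n\rho_n))$ with no upper limit on $d$.
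\item \emph{Optimality.} At the dimension used in \cite{dmw} the clustering error is exponentially small. For planted partitions the exponent is minimax, and exact recovery holds at the sharp threshold with no refinement step.
\item \emph{The unigram exponent.} The restriction to $\alpha=1$ in \cite{dmw} comes from treating negative samples as unordered pairs. For that loss we show that the restriction cannot be removed. For the ordered pairs used by the skip-gram objective it is unnecessary.
\end{enumerate}

The proofs begin by splitting the sampling weights into a population part, a part of small operator norm and a part of small total mass. To handle every dimension, we compare each learned vector with the learned vector of another node in its community. To obtain exponential bounds, we pass to a locally strongly convex problem and show that resampling the edges of one node moves its entire solution by a bounded amount.

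Section~\ref{sec:framework} defines the model and the estimator, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the supplement.

\subsection{Related Works}

The closest work is \cite{dmw}, which builds on the graphon limits of \cite{da,davison}. A second line of work replaces the loss by a matrix factorization problem, starting from the formula for its pointwise minimizer \cite{levy,qiu}. For that surrogate, Zhang and Tang \cite{zt} prove exact recovery with DeepWalk at polynomially growing degrees. Barot, Bhamidi and Dhara \cite{barot} study the effect of backtracking on it, and Kojaku et al.\ \cite{kojaku} study detectability through a spectral approximation. These results do not concern low-dimensional minimizers of the loss itself.

Harker and Bhaskara \cite{harker} analyze gradient descent for one-dimensional DeepWalk embeddings. Chen, Wang and He \cite{chen} bound classification error by link prediction risk, at rate $\sqrt{d/n}$ up to logarithms in dense graphs. Taing and Levin \cite{taing} study spectral embeddings of misspecified dimension. Our benchmarks for optimality are the minimax rates of \cite{zz,gao} and the exact recovery thresholds of \cite{abh,mns,as}.

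Several of our tools are borrowed. Removing nodes of atypical degree goes back to \cite{fo}, and we use the version in \cite{llv}. Duality between operator and nuclear norms is standard in low-rank logistic estimation \cite{davenport}. The balancing penalty and its algebra come from \cite{tu,ge}, and the counting argument for $k$-means follows \cite{lr}. Our resampling step is a leave-one-out argument in the tradition of \cite{ma,afwz}.

\section{Framework}\label{sec:framework}

\subsection{The degree corrected block model}

Fix $\kappa\ge2$, a positive probability vector $\pi$ on $[\kappa]$, and a symmetric $\kappa\times\kappa$ matrix $P$ with positive entries. The nodes carry i.i.d.\ latent variables $\lambda_i=(c(i),\theta_i)$, where $c(i)\sim\pi$. The variable $\theta_i$ is independent of $c(i)$ and has a fixed law with compact support in $(0,\infty)$. We normalize $\E\theta=1$ and write $\theta_{\min}$ for the minimum of the support. Given the latent variables, the edges are independent, with
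\[
\PP(A_{ij}=1\mid\lambda)=\rho_n\theta_i\theta_jP_{c(i)c(j)}\qquad(i<j).
\]
The SBM is the case $\theta\equiv1$. In the \emph{planted partition} model $\pi$ is uniform, and $P$ equals $\tilde p$ on the diagonal and $\tilde q\ne\tilde p$ elsewhere. We put
\[
D=n\rho_n,\qquad \widetilde P_a=\sum_bP_{ab}\pi_b,\qquad Q_{ab}=\frac{P_{ab}\pi_b}{\widetilde P_a},\qquad w_i=\theta_i\widetilde P_{c(i)},\qquad \cE(\alpha)=\E w_1^\alpha .
\]
The error $L(\hat c,c)$ of an estimated labeling is the proportion of misclassified nodes, minimized over permutations of the labels.

\subsection{The node2vec embeddings}

Fix $p,q>0$, $\alpha\in\RR$, integers $1\le W\le k$, and positive integers $l_0,\dots,l_k$. The walk $X_0,\dots,X_k$ starts from a uniformly chosen oriented edge $(X_0,X_1)$. The node $X_{t+1}$ is a neighbor of $X_t$, chosen with weight $1/p$ if it equals $X_{t-1}$, weight $1$ if it is adjacent to $X_{t-1}$, and weight $1/q$ otherwise. DeepWalk is the case $p=q=1$. Define
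\[
h_i=\frac{\deg(i)}{\sum_j\deg(j)},\qquad g_i=\frac{\deg(i)^\alpha}{\sum_j\deg(j)^\alpha},
\]
where isolated nodes are given weight zero.

The \emph{positive pairs} are the pairs $(X_s,X_t)$ with $0<|s-t|\le W$. There are $N=2\sum_{t\le W}(k+1-t)$ of them. For each $s$ we draw $l_s$ nodes $Y$ independently from the unigram distribution $g$ and form the \emph{negative pairs} $(X_s,Y)$. The walk and these draws make up the \emph{sample}. With $\sigma$ the sigmoid function and $\ell=-\log\sigma$, the loss at $M=UV^T$ is
\[
\cL_n(M)=\sum_{i,j}\big\{\mu_{ij}\ell(M_{ij})+\nu_{ij}\ell(-M_{ij})\big\}.
\]
We consider two choices of weights, both conditional on the graph.
\begin{itemize}
\item \emph{Ordered loss.} $N\mu_{ij}$ and $N\nu_{ij}$ are the expected numbers of times that $(i,j)$ occurs as a positive and as a negative pair. This is the expected skip-gram objective with negative sampling.
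\item \emph{Unordered loss.} For $i\ne j$, $N\mu_{ij}$ and $N\nu_{ij}$ are the probabilities that at least one of $(i,j)$ and $(j,i)$ occurs as a positive and as a negative pair. The diagonal weights are zero. With $W=1$ this is the loss analyzed in \cite{dmw}.
\end{itemize}

As in \cite{dmw}, the embeddings are bounded and the two factors are balanced. Let $Z\in\RR^{2n\times d}$ stack $U$ on $V$, and let $B(Z)=n^{-1}(U^TU-V^TV)$. A \emph{minimizer} is any $\hat Z=(\hat U;\hat V)$ which minimizes
\begin{equation}\label{eq:obj}
\cL_n(UV^T)+\xi\|B(Z)\|_F^2\qquad\text{subject to }\|u_i\|,\|v_i\|\le R\text{ for all }i,
\end{equation}
where $R$ and $\xi\ge0$ are fixed. A constrained minimizer of $\cL_n$ with $U^TU=V^TV$, as assumed in \cite{dmw}, minimizes \eqref{eq:obj} for every $\xi$.

\subsection{Clustering the embeddings}

An \emph{$\epsilon$-solution} of $k$-means is a partition of $\hat u_1,\dots,\hat u_n$ into $\kappa$ nonempty clusters with two properties. Its within-cluster sum of squares is at most $1+\epsilon$ times the minimum, and every point belongs to a cluster whose mean is nearest to it. An exact solution qualifies. Any $(1+\epsilon)$-approximate solution becomes an $\epsilon$-solution after points are repeatedly moved to strictly nearer means.

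\section{Results}\label{sec:results}

Throughout, $D\to\infty$. If $q\ne1$ we also assume $\rho_n\to0$, at any rate, and we set $\tau_n=\rho_n1[q\ne1]$. The dimension $d$ may depend on $n$ arbitrarily. Except in Proposition~\ref{prop:fail}, we work in one of two scenarios:
\begin{enumerate}[label=(\roman*)]
\item the loss is ordered, with no further restriction;
\item the loss is unordered, and either $\theta\equiv1$ or $\alpha=1$.
\end{enumerate}
All bounds hold simultaneously for all minimizers and all $\epsilon$-solutions. We write w.h.p.\ for ``with probability tending to one''.

\subsection{Asymptotic behavior of the embeddings}

Let $\omega_t=2(k+1-t)/N$, $\psi(x)=\sum_{t=1}^W\omega_tx^{t-1}$, $H=Q\psi(Q)$ and $\beta=\sum_sl_s/N$. The population weights are
\[
\bar h_i=\frac{w_i}{n\cE(1)},\quad \bar g_i=\frac{w_i^\alpha}{n\cE(\alpha)},\quad
\bar\mu_{ij}=\bar h_i\frac{H_{c(i)c(j)}\theta_j}{n\pi_{c(j)}},\quad
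\bar\nu=\begin{cases}\beta\bar h\bar g^T&\text{(ordered)},\\ \beta(\bar h\bar g^T+\bar g\bar h^T)&\text{(unordered)}.\end{cases}
\]
Set $M^*_{ij}=\log(\bar\mu_{ij}/\bar\nu_{ij})$. In both scenarios $M^*_{ij}=m(c(i),\lambda_j)$ for a bounded function $m$ not depending on $n$. For the ordered loss,
\[
m\big(a,(b,\theta)\big)=\log\frac{\cE(\alpha)H_{ab}}{\beta\pi_b\widetilde P_b^{\alpha}}+(1-\alpha)\log\theta .
\]
Thus degree heterogeneity enters only through the context node, whatever the value of $\alpha$.

The kernel $m$ has rank $r\le\kappa$. Its singular value decomposition gives bounded maps $u^*,v^*$ into $\RR^r$ such that
\[
m(a,\lambda)=\ip{u^*(a)}{v^*(\lambda)},\qquad \E[u^*u^{*T}]=\E[v^*v^{*T}]=\Sigma\succ0 .
\]
Let $R_0$ be the largest norm of any of these vectors. We always assume $R\ge R_0$. Let $Z^*=(U^*;V^*)$ have rows $u_i^*=u^*(c(i))$ and $v_i^*=v^*(\lambda_i)$, padded with zeros when $d>r$.

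\begin{theorem}\label{thm:gram}
Let $d\ge r$ and $\varepsilon_n=\min\{d/D,\,D^{-1/2}\}+\tau_n$. Then
\[
\frac1{n^2}\sum_{i,j}\big(\ip{\hat u_i}{\hat v_j}-M^*_{ij}\big)^2=O_p(\varepsilon_n).
\]
If $\xi>0$, then also $\|B(\hat Z)\|_F^2+n^{-2}\|\hat Z\hat Z^T-Z^*Z^{*T}\|_F^2=O_p(\varepsilon_n)$. If $\xi>0$ and $d=r$, then
\[
\min_{O\in O(r)}\frac1n\|\hat ZO-Z^*\|_F^2=O_p(D^{-1}+\tau_n).
\]
\end{theorem}

Remark~\ref{rem:tied} extends the first bound to the constraint $U=V$. The next result shows that the factor $d$ reflects actual overfitting.

\begin{theorem}\label{thm:lower}
Let $\xi=0$, $R>R_0$, $\rho_n\to0$ and $r<d\le\sqrt D$. Suppose either that $p=q=1$ and the loss is ordered, or that $D^{-1}+\tau_n=o(d/D)$. Then $(D/d)\,n^{-2}\|\hat U\hat V^T-M^*\|_F^2$ is bounded away from zero in probability.
\end{theorem}

In particular, $D^{-1/2}$ is the best rate for DeepWalk that holds uniformly in $d$.

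\subsection{Guarantees for community detection}

We now assume that $u^*(1),\dots,u^*(\kappa)$ are distinct, as does \cite{dmw}. For the ordered loss this holds exactly when no two rows of $P$ are proportional, regardless of the hyperparameters. It always holds for planted partitions (Lemma~\ref{lem:sep}).

\begin{theorem}\label{thm:alld}
Let $\xi>0$. There is $\epsilon_0>0$, not depending on $d$, such that for every $d\ge r$, every $\epsilon_0$-solution $\hat c$ of $k$-means satisfies
\[
L(\hat c,c)=O_p\big(1/(n\rho_n)\big).
\]
\end{theorem}

For large $d$ this is faster than the rate at which the inner products converge. At $d=r$ much more is true.

\begin{theorem}\label{thm:exp}
Let $\xi>0$ and $d=r$, and let $\hat c$ be an $\epsilon_0$-solution of $k$-means.
\begin{enumerate}[label=(\alph*)]
\item There is $\gamma_0>0$ such that $L(\hat c,c)\le e^{-\gamma_0n\rho_n}$ w.h.p. In particular, recovery is exact w.h.p.\ if $n\rho_n\ge(2/\gamma_0)\log n$.
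\item Consider the planted partition model with $\theta\equiv1$ or $\alpha=1$, and let
\[
I=\theta_{\min}(\sqrt{\tilde p}-\sqrt{\tilde q})^2/\kappa .
\]
For every $I'<I$ we have $L(\hat c,c)\le e^{-I'n\rho_n}$ w.h.p. In particular, recovery is exact w.h.p.\ if $\liminf In\rho_n/\log n>1$.
\end{enumerate}
\end{theorem}

In part (b), $r=\kappa$ for all but one value of $\beta$, and that value is less than one. When $\rho_n\to0$ and $\tilde p>\tilde q$, the quantity $In\rho_n$ is the minimax exponent of \cite{zz,gao}. When $\theta\equiv1$, the condition for exact recovery is the information-theoretic threshold \cite{abh,mns,as}. The simulations in \cite{dmw} suggested that node2vec might have a suboptimal rate. For minimizers of dimension $r$, part (b) rules this out at the level of the exponent.

Finally, the restriction in scenario (ii) is needed.

\begin{proposition}\label{prop:fail}
Use the unordered loss with $\alpha\ne1$, $\xi>0$ and $d\ge4$. Take a planted partition with $\kappa=2$ and $\theta$ uniform on two distinct values. If the fixed ratio $\tilde p/\tilde q\ne1$ is close enough to one and $R$ is large enough, then exact $2$-means satisfies $L(\hat c,c)\to1/2$ in probability.
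\end{proposition}

On the same graphs the ordered loss is consistent, by Theorem~\ref{thm:alld}.

\section{Conclusion and Future Work}\label{sec:conclusion}

Clustering the minimizers of the node2vec loss recovers the communities of a sparse DCSBM at any diverging degree, for all hyperparameters and all $d\ge r$. At $d=r$ it is rate optimal in the exponent for planted partitions.

Several questions remain. We prove exponential rates only for $d=r$, and we do not know the exact rate of the inner products when $d\gg\sqrt D$. We keep $\kappa$ fixed, whereas \cite{dmw} also discusses growing $\kappa$. When $q\ne1$ and $\rho_n$ does not vanish, triangles change the limit, and we have not treated this case. Finally, like \cite{dmw}, we study global minimizers and make no claim about the iterates of stochastic gradient descent.

\newpage
\appendix
\begin{center}\textbf{\Large Supplemental Materials}\end{center}

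\section{Additional Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_1$ for the sum of absolute entries, and $\circ$ for the entrywise product. The $i$th row of a matrix $M$ is $M_i$, and $\hat M=\hat U\hat V^T$. The transition matrix of the simple random walk is $T$, with zero rows at isolated nodes.

The constants $C<\infty$ and $c_0>0$ may change from line to line. They depend on the fixed parameters and on the constant $K$ chosen below. They do not depend on $n$, $d$, a node index, or the small parameters $\delta,\eta,\epsilon$. Note that $D\le Cn$, and that
\begin{equation}\label{eq:cov}
n^{-1}U^{*T}U^*=\Sigma+O_p(n^{-1/2}),\qquad n^{-1}V^{*T}V^*=\Sigma+O_p(n^{-1/2})
\end{equation}
on the first $r$ coordinates.

\section{Proof of Theorems~\ref{thm:gram} and~\ref{thm:lower}}

\subsection{Replacing the sampling weights}

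The two lemmas of this subsection are proved in Appendix~\ref{app:inter}. Fix $0<\gamma<w_{\min}:=\theta_{\min}\min_a\widetilde P_a$. Call a node \emph{$K$-irregular} if its degree is outside $[D/K,KD]$. Let $\cB(K,t)$ be the set of nodes within distance $t$ of a $K$-irregular node.

\begin{lemma}\label{lem:deg}
There is $K\ge2$, with $2/K\le w_i\le K/2$ almost surely, such that for all fixed $s,t\ge0$ and all large $n$,
\[
\E\sum_{i\in\cB(K,t)}(D+\deg(i))^s\le ne^{-\gamma D}.
\]
\end{lemma}

Fix this $K$, and put $\cB=\cB(2K,k)$, $\cB^+=\cB(K,2k)\supseteq\cB$ and $\cR=[n]\setminus\cB$. Let $\tilde\mu,\tilde\nu$ agree with $\mu,\nu$ on $\cR\times\cR$ and with $\bar\mu,\bar\nu$ elsewhere. Define also the weights of the simple random walk,
\[
\mu^0=\diag(h)\sum_{t\le W}\omega_tT^t,\qquad \nu^0=\beta hg^T\ \text{(ordered)},\qquad \nu^0=\beta(hg^T+gh^T)\ \text{(unordered)}.
\]
Let $E^+,E^-,S^+,S^-$ be the restrictions to $\cR\times\cR$ of $\mu^0-\bar\mu$, $\nu^0-\bar\nu$, $\mu-\mu^0$, $\nu-\nu^0$ respectively. Then
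\[
\tilde\mu=\bar\mu+E^++S^+,\qquad \tilde\nu=\bar\nu+E^-+S^-.
\]

\begin{lemma}\label{lem:weights}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\|\mu-\tilde\mu\|_1+\|\nu-\tilde\nu\|_1=O_p(e^{-\gamma D})$ and $\|h-\bar h\|_1+\|g-\bar g\|_1=o_p(1)$.
\item W.h.p., $h_i,g_i\in[c_0/n,C/n]$ for $i\in\cR$, $\tilde\mu_{ij}\le C/(nD)$ and $\tilde\nu_{ij}\le C/n^2$ for all $i,j$, and $\tilde\nu_{ij}\ge c_0/n^2$ for $i\ne j$.
\item $\|E^\pm\|=O_p(1/(n\sqrt D))$.
\item $\|S^\pm\|_1=O_p(D^{-1}+\tau_n)$, and the largest $\ell_1$ norm of a row or column of $S^\pm$ is $o_p(1/n)$. Hence $\|S^\pm\|=o_p(1/n)$.
\end{enumerate}
\end{lemma}

Let $\tL=\sum_i\tL_i$ be the loss with weights $\tilde\mu,\tilde\nu$, split by rows. All matrices at which we evaluate a loss have entries in $[-R^2,R^2]$. Over such matrices, part (a) gives
\begin{equation}\label{eq:trim}
\sup_M|\cL_n(M)-\tL(M)|=O_p(e^{-\gamma D}).
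\end{equation}
The gradient of $\tL$ splits in the same way as the weights:
\[
G(M)=-\tilde\mu\circ\sigma(-M)+\tilde\nu\circ\sigma(M)=\bar G(M)+E(M)+S(M).
\]
By the definition of $M^*$ we have $\bar G(M^*)=0$, so $|\bar G_{ij}(M)|\le Cn^{-2}|M_{ij}-M^*_{ij}|$.

Suppose that $M_i$ depends only on $c(i)$. Then $E(M)$ is a sum of $2\kappa$ matrices, each obtained by multiplying $E^+$ or $E^-$ on both sides by diagonal contractions. Uniformly over all such $M$,
\begin{equation}\label{eq:schur}
\|E(M)\|\le\kappa(\|E^+\|+\|E^-\|)=O_p(1/(n\sqrt D)).
\end{equation}
Finally, $\ell''\ge c_0$ on $[-R^2,R^2]$. By part (b), w.h.p., for all $i,M,M'$,
\begin{equation}\label{eq:convex}
\tL_i(M)-\tL_i(M')\ge\ip{G_i(M')}{M_i-M'_i}+c_0n^{-2}\|M_i-M_i'\|^2-Cn^{-2}.
\end{equation}
The last term accounts for the diagonal entry.

\subsection{Convergence of the inner products and the embeddings}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
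Put $x=n^{-1}\|\hat M-M^*\|_F$. The difference $\hat M-M^*$ has rank at most $2d$, and $\|UV^T\|_*\le\|U\|_F\|V\|_F\le nR^2$ for feasible $U,V$. So \eqref{eq:schur} gives
\begin{equation}\label{eq:linear}
|\ip{G(M^*)}{\hat M-M^*}|\le O_p(D^{-1/2})\min\{\sqrt d\,x,1\}+C(\|S^+\|_1+\|S^-\|_1).
\end{equation}
The point $Z^*$ is feasible, and $\|B(Z^*)\|_F^2=O_p(1/n)$ by \eqref{eq:cov}. Compare \eqref{eq:obj} at $\hat Z$ and $Z^*$, using \eqref{eq:trim} and the sum of \eqref{eq:convex} over $i$. This yields
\[
c_0x^2+\xi\|B(\hat Z)\|_F^2\le O_p(D^{-1/2})\min\{\sqrt d\,x,1\}+O_p(D^{-1}+\tau_n).
\]
Taking each term of the minimum in turn shows that the left side is $O_p(\varepsilon_n)$.

Expanding the squares verifies the identity
\begin{multline*}
\|UU^T-U^*U^{*T}\|_F^2+\|VV^T-V^*V^{*T}\|_F^2\\
=2\|UV^T-M^*\|_F^2+n^2\|B(Z)\|_F^2+n^2\|B(Z^*)\|_F^2-2\|U^TU^*-V^TV^*\|_F^2 ,
\end{multline*}
which gives the second claim. For matrices with $r$ columns, \cite[Lemma 5.4]{tu} states that
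\[
\min_{O\in O(r)}\|ZO-Z^*\|_F^2\le\frac{\|ZZ^T-Z^*Z^{*T}\|_F^2}{2(\sqrt2-1)\,s_r(Z^*)^2},
\]
where $s_r$ is the smallest singular value. By \eqref{eq:cov}, $s_r(Z^*)^2\ge c_0n$ w.h.p., and the third claim follows.
\end{proof}

\begin{remark}\label{rem:tied}\upshape
Suppose that $\theta\equiv1$, $d\ge\kappa$, and we impose $U=V$. Write $n^2\bar\mu_{ij}=\bar\mu(c(i),c(j))$, and similarly for $\bar\nu$. Let $m^+$ minimize
\[
\sum_{a,b}\pi_a\pi_b\{\bar\mu(a,b)\ell(m_{ab})+\bar\nu(a,b)\ell(-m_{ab})\}
\]
over positive semidefinite matrices. Then the first bound of Theorem~\ref{thm:gram} holds with $M^*_{ij}=m^+_{c(i)c(j)}$, provided $R^2\ge\max_am^+_{aa}$.

Indeed, let $J$ be the symmetrized matrix of derivatives of the terms in braces at $m^+$. Optimality gives $J\succeq0$ and $\pi^T(J\circ m^+)\pi=0$. As $J\circ m^+\succeq0$, it follows that $(J\circ m^+)\pi=0$. With $\hat\pi$ the empirical community proportions, every $M\succeq0$ therefore satisfies $\ip{\bar G(M^*)}{M-M^*}\ge-\hat\pi^T(J\circ m^+)\hat\pi=-O_p(1/n)$. This replaces $\bar G(M^*)=0$ in the proof above.
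\end{remark}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G=G(M^*)$ and $d'=d-r\ge d/(r+1)$. On an edge inside $\cR$, the first step of the walk gives $\tilde\mu_{ij}\ge c_0/(nD)$, while $\tilde\nu_{ij}\le C/n^2=o(1/(nD))$. Each $i\notin\cB^+$ has at least $D/K$ neighbors, all in $\cR$. Hence $\sum_i\|G_i\|\ge c_0/\sqrt D$ w.h.p.

Condition on the graph and the latent variables. Let $\Xi\in\{\pm1\}^{n\times d'}$ have independent uniform entries, and put $\Xi'=-\sgn(G\Xi)$. Fill the $d'$ zero columns of $U^*$ with $\sqrt s\,\Xi'$ and those of $V^*$ with $\sqrt s\,\Xi$. The result is feasible if $sd'\le R^2-R_0^2$, and its matrix of inner products is $M=M^*+s\Xi'\Xi^T$. By Khintchine's inequality,
\[
\E_\Xi\ip{G}{\Xi'\Xi^T}=-\E_\Xi\|G\Xi\|_1\le-\frac{d'}{\sqrt2}\sum_i\|G_i\|.
\]
Let $\phi_{ij}=\E_\Xi[\Xi'_{i1}\Xi_{j1}]$. Bessel's inequality gives $\sum_j\phi_{ij}^2\le1$, and independence of the columns gives $\E_\Xi(\Xi'\Xi^T)_{ij}^2\le d'+d'^2\phi_{ij}^2$. The weights $\tilde\mu+\tilde\nu$ have bounded total mass and entries at most $C/(nD)$. Taylor's theorem now gives
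\[
\E_\Xi\tL(M)-\tL(M^*)\le-c_0sd'/\sqrt D+Cs^2(d'+d'^2/D).
\]
Take $s$ to be a small constant multiple of $D^{-1/2}$, which is feasible because $d'\le\sqrt D$. Some feasible point then has $\tL(M)-\tL(M^*)\le-c_0d/D$. By \eqref{eq:trim} and convexity,
\[
\ip{G}{\hat M-M^*}\le\tL(\hat M)-\tL(M^*)\le-c_0d/D+O_p(e^{-\gamma D}).
\]
Under either hypothesis $\|S^\pm\|_1=o_p(d/D)$, since $S^\pm=0$ for the ordered loss with $p=q=1$. So \eqref{eq:linear} gives $d/D\le O_p(\sqrt{d/D})\,x$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:alld}}

Let $\hat\Gamma=\hat U\hat U^T$ and $\Gamma^*=U^*U^{*T}$. By Theorem~\ref{thm:gram}, $\|\hat\Gamma-\Gamma^*\|_F=o_p(n)$. Call node $i$ \emph{$\delta$-accurate} if $\|\hat\Gamma_i-\Gamma^*_i\|^2\le\delta n$. The theorem follows from the next two lemmas.

\begin{lemma}
There are $\delta,\epsilon_0>0$ such that w.h.p.\ every $\epsilon_0$-solution, suitably labeled, classifies all $\delta$-accurate nodes correctly.
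\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi^*$ project onto the vectors which are constant on the clusters and on the communities, respectively. The $k$-means cost is $\tr((I-\Pi)\hat\Gamma)$, and $\tr\hat\Gamma\le nR^2$. An $\epsilon$-solution therefore has $\tr((\Pi^*-\Pi)\hat\Gamma)\le\epsilon nR^2$, so
\[
\|(I-\Pi)U^*\|_F^2=\tr((\Pi^*-\Pi)\Gamma^*)\le\epsilon nR^2+\sqrt{2\kappa}\,\|\hat\Gamma-\Gamma^*\|_F .
\]
Let $\delta_*=\min_{a\ne b}\|u^*(a)-u^*(b)\|$. All but a fraction $C\epsilon+o_p(1)$ of nodes satisfy $\|u_i^*-(\Pi U^*)_i\|<\delta_*/2$. Two such nodes in one cluster belong to the same community, and for small $\epsilon$ every community contains such a node. This matches the $\kappa$ clusters bijectively with the communities, with error $C\epsilon+o_p(1)$.

Let $z_b$ be the mean of cluster $b$. Then $\|z_b\|^2$ is the average of a block of $\hat\Gamma$, and $\ip{\hat u_i}{z_b}$ is the average of $\hat\Gamma_{ij}$ over $j$ in cluster $b$. For a $\delta$-accurate node in community $a$, Cauchy--Schwarz gives
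\[
\|\hat u_i-z_b\|^2-\|\hat u_i-z_a\|^2\ge\|u^*(a)-u^*(b)\|^2-C(\sqrt\delta+\epsilon)-o_p(1).
\]
For small $\delta$ and $\epsilon$ this is positive for every $b\ne a$, so $i$ lies in cluster $a$.
\end{proof}

\begin{lemma}
For each fixed $\delta>0$, all but $O_p(n/D)$ nodes are $\delta$-accurate.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:gram}, each community $a$ contains a node $i_a$ with
\[
\|\hat M_{i_a}-M^*_{i_a}\|^2+\|\hat\Gamma_{i_a}-\Gamma^*_{i_a}\|^2=o_p(n).
\]
Put $u_i'=\hat u_{i_{c(i)}}$ and $M'_{ij}=\ip{u_i'}{\hat v_j}$. The rows of $M'$ depend only on the community, so \eqref{eq:schur} applies to $M'$.

Replacing the single row $\hat u_i$ by $u_i'$ preserves feasibility. It changes $B(\hat Z)=o_p(1)$ by at most $2R^2/n$ in Frobenius norm, and so changes the penalty by $o_p(1/n)$. By optimality, row $i$ of the loss at $\hat M$ exceeds row $i$ at $M'$ by at most $o_p(1/n)$. Moreover $\max_i(\|\bar G_i(M')\|_1+\|S_i(M')\|_1)=o_p(1/n)$, by the choice of $i_a$ and Lemma~\ref{lem:weights}(d). Multiplying \eqref{eq:convex} by $n$, we obtain, uniformly in $i$,
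\[
\frac{c_0}n\|\hat V(\hat u_i-u_i')\|^2\le2Rn\|(E(M')\hat V)_i\|+Cn\big(\|\mu_i-\tilde\mu_i\|_1+\|\nu_i-\tilde\nu_i\|_1\big)+o_p(1).
\]
The squares of the first terms on the right sum to at most $Cn^2\|E(M')\|^2\|\hat V\|_F^2=O_p(n/D)$. The second terms sum to $O_p(ne^{-\gamma D})$. Hence $n^{-1}\|\hat V(\hat u_i-u'_i)\|^2\le\delta/4$ for all but $O_p(n/D)$ nodes.

Since $n^{-1}\|\hat Uy\|^2=n^{-1}\|\hat Vy\|^2+y^TB(\hat Z)y$ for all $y$, these nodes satisfy $n^{-1}\|\hat\Gamma_i-\hat\Gamma_{i_{c(i)}}\|^2\le\delta/4+o_p(1)$. As $\Gamma^*_i=\Gamma^*_{i_{c(i)}}$, they are all $\delta$-accurate w.h.p.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}

Now $d=r$. Rotate $\hat Z$ so that $O=I$ attains the minimum in Theorem~\ref{thm:gram}. This affects neither \eqref{eq:obj} nor $k$-means, and it makes $Z^{*T}\hat Z$ symmetric. By Theorems~\ref{thm:gram} and~\ref{thm:alld}, the cluster means satisfy, after relabeling,
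\begin{equation}\label{eq:means}
z_a=u^*(a)+o_p(1).
\end{equation}
It remains to locate the individual vectors $\hat u_i$.

\subsection{A locally strongly convex problem}

Let $\Upsilon(Z)=n^{-1}(Z^{*T}Z-Z^TZ^*)$, and define
\[
F(Z)=\tL(UV^T)+\xi\|B(Z)\|_F^2+\|\Upsilon(Z)\|_F^2 .
\]
Let $\cK$ be the convex set of feasible $Z$ with $\|Z-Z^*\|_F^2\le\eta^2n$.

\begin{lemma}\label{lem:sc}
For a small enough constant $\eta>0$, w.h.p.\ $\nabla^2F\succeq(c_0/n)I$ throughout $\cK$.
\end{lemma}

\begin{proof}
Take $Z\in\cK$ and a direction $\dot Z=(\dot U;\dot V)$ with $\|\dot Z\|_F^2=n$. Put $M=UV^T$ and $\dot M=\dot UV^T+U\dot V^T$, and let $\dot B$ be the derivative of $B$ at $Z$ in this direction. The second derivative of $F$ is
\[
\sum_{i,j}(\tilde\mu+\tilde\nu)_{ij}\sigma'(M_{ij})\dot M_{ij}^2+2\xi\|\dot B\|_F^2+2\|\Upsilon(\dot Z)\|_F^2
+2\ip{G(M)}{\dot U\dot V^T}+4\xi\ip{B(Z)}{B(\dot Z)} .
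\]

We first bound the last two terms. By Lemma~\ref{lem:weights}, $\|G(M^*)\|$, $\|\tilde\mu-\bar\mu\|$ and $\|\tilde\nu-\bar\nu\|$ are all $o_p(1/n)$. With $x_i=\|u_i-u_i^*\|$ and $y_j=\|v_j-v_j^*\|$,
\[
|G_{ij}(M)-G_{ij}(M^*)|\le R(x_i+y_j)(\tilde\mu+\tilde\nu)_{ij}.
\]
Entrywise domination bounds the operator norm. Since $x_i\le2R$ and $\|x\|\le\eta\sqrt n$,
\[
\|\diag(x)(\tilde\mu+\tilde\nu)\|\le\|\diag(x)(\bar\mu+\bar\nu)\|_F+o_p(1/n)\le(C\eta+o_p(1))/n ,
\]
and likewise for $y$. So $n\|G(M)\|\le C\eta+o_p(1)$. Also $\|B(Z)\|_F\le C\eta+o_p(1)$. The last two terms are therefore at most $C\eta+o_p(1)$ in absolute value.

By Lemma~\ref{lem:weights}(b), the first term is at least $c_0n^{-2}\|\dot M\|_F^2-C/n$. Replacing $Z$ by $Z^*$ in $\dot M$ and $\dot B$ costs at most $C\eta$. Write $Y_1=n^{-1}U^{*T}\dot U$ and $Y_2=n^{-1}V^{*T}\dot V$. At $Z^*$, \eqref{eq:cov} gives
\[
n^{-2}\|\dot M\|_F^2\ge s_r(\Sigma)-o_p(1)+2\ip{Y_1}{Y_2^T}\ge s_r(\Sigma)-o_p(1)-\tfrac12\|Y_1-Y_2^T\|_F^2 .
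\]
At $Z^*$ the matrices $\dot B$ and $\Upsilon(\dot Z)$ are the symmetric and antisymmetric parts of $2(Y_1-Y_2^T)$. Hence $n^{-2}\|\dot M\|_F^2+\|\dot B\|_F^2+\|\Upsilon(\dot Z)\|_F^2\ge s_r(\Sigma)-o_p(1)$. The second derivative is thus at least $c_0-C\eta-o_p(1)$, uniformly in $Z$ and $\dot Z$.
\end{proof}

Let $\tilde Z$ be the lexicographically first minimizer of $F$ on $\cK$. On the event of Lemma~\ref{lem:sc},
\begin{equation}\label{eq:growth}
F(Z)-F(\tilde Z)\ge c_0n^{-1}\|Z-\tilde Z\|_F^2\qquad(Z\in\cK).
\end{equation}
W.h.p.\ $\hat Z\in\cK$. Since $\Upsilon(\hat Z)=0$ and $\hat Z$ minimizes \eqref{eq:obj}, we get $F(\hat Z)\le F(\tilde Z)+O_p(e^{-\gamma D})$ from \eqref{eq:trim}. Therefore
\begin{equation}\label{eq:close}
\|\hat Z-\tilde Z\|_F^2=O_p(ne^{-\gamma D}),\qquad \|\tilde Z-Z^*\|_F^2=o_p(n).
\end{equation}

\subsection{Resampling the edges of one node}

Let $\cF$ be the finite family of bounded functions of $\lambda$ which consists of the community indicators and the coordinates of $f_a(\lambda)=\sigma(-m(a,\lambda))v^*(\lambda)$, $a\in[\kappa]$. We identify a function $f$ with the vector $(f(\lambda_j))_j$. Define
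\[
\cT f(i)=\sum_bQ_{c(i)b}\,\E[\theta f(b,\theta)].
\]
This depends only on $c(i)$, so $\cT$ preserves the span of $\cF$.

Call $i$ \emph{$\delta$-typical} if $|\deg(i)/D-w_i|\le\delta$ and $|Tf(i)-\cT f(i)|\le\delta$ for all $f\in\cF$. Given $\lambda_i$, the sum $\sum_jA_{ij}f(\lambda_j)$ has independent bounded terms, mean $(n-1)\rho_nw_i\cT f(i)$ and variance $O(D)$. By Bernstein's inequality, there is $\gamma_\delta>0$ such that for large $n$,
\begin{equation}\label{eq:typical}
\PP(i\text{ is not $\delta$-typical})\le e^{-\gamma_\delta D}.
\end{equation}
Define the bounded error scores
\[
\zeta_j=\|\tilde v_j-v_j^*\|+\max_{f\in\cF}|Tf(j)-\cT f(j)| .
\]
By \eqref{eq:close} and \eqref{eq:typical}, $n^{-1}\sum_j\zeta_j=o_p(1)$. The next lemma shows that averages over neighborhoods are also small, with exponentially few exceptions.

\begin{lemma}\label{lem:loo}
For each fixed $\delta>0$, $\#\{i:T\zeta(i)>\delta\}=O_p(ne^{-\gamma D})$.
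\end{lemma}

\begin{proof}
Let $\Omega_n$ be the event that \eqref{eq:growth} holds, $\sum_j\deg(j)\ge c_0nD$, $\sum_j(\deg(j)/D)^\alpha\ge c_0n$, and $n^{-1}\sum_j\zeta_j\le\iota_n$. By the above and \eqref{eq:norm} below, $\PP(\Omega_n)\to1$ for some deterministic $\iota_n\to0$.

Fix $i$. Form $A'$ by resampling the edges at $i$, independently given $\lambda$. Primes denote objects computed from $(\lambda,A')$. We work on the event
\[
\Omega_{n,i}=\Omega_n\cap\{i\notin\cB^+\cup(\cB^+)'\}.
\]
Let $\mathcal N$ be the set of neighbors of $i$ in either graph. Then $|\mathcal N|\le2KD$, and every node of $\mathcal N\cup\{i\}$ has degree in $[D/(2K),2KD]$ in both graphs. No other degree changes. So the two graphs have the same $2K$-irregular nodes, and in neither does a path of length at most $k$ from such a node reach $i$. It follows that $\cB'=\cB$.

We claim that the laws of the sample on the two graphs are within $C/n$ in total variation. The walk has bounded density with respect to the stationary simple random walk (see \eqref{eq:lr}). On $A$ it therefore visits $i$ with probability at most $C/n$, and $\mathcal N$ with probability at most $CD/n$. A path which avoids $i$ exists in both graphs or in neither. Its probability changes by a factor $1+O(1/n)$ through the total degree. It changes by a further factor $1+O(1/D)$ at each visit to $\mathcal N$, through one term in the normalizing sum for that step. This proves the claim for the walk. For the negative draws, $(\deg(j)/D)^\alpha$ changes by $O(1/D)$ on $\mathcal N$ and by $O(1)$ at $i$, so $\|g-g'\|_1\le C/n$. The claim follows.

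The sample contains a bounded number of pairs. Hence $\|\tilde\mu-\tilde\mu'\|_1+\|\tilde\nu-\tilde\nu'\|_1\le C/n$ and $\sup_\cK|F-F'|\le C/n$. Thus $F(\tilde Z')\le F(\tilde Z)+C/n$, and \eqref{eq:growth} gives
\[
\|\tilde Z-\tilde Z'\|_F^2\le C .
\]
For $j\ne i$ we have $|\zeta_j-\zeta_j'|\le\|\tilde v_j-\tilde v_j'\|+C/D$. By Cauchy--Schwarz, on $\Omega_{n,i}$,
\[
\sum_jA_{ij}\zeta_j\le\sum_jA_{ij}\zeta'_j+C\sqrt D,\qquad \frac1n\sum_j\zeta_j'\le\iota_n',
\]
for a deterministic $\iota'_n\to0$. If also $T\zeta(i)>\delta$, then $\sum_jA_{ij}\zeta_j'\ge\delta D/(2K)$ for large $n$.

Given $(\lambda,A')$, the $\zeta'_j$ are fixed and the $A_{ij}$ are independent with means at most $C\rho_n$. Whenever $n^{-1}\sum_j\zeta'_j\le\iota_n'$, we therefore have, for fixed $t>0$,
\[
\E\Big[\exp\Big(t\sum_jA_{ij}\zeta_j'\Big)\Bigm|\lambda,A'\Big]\le\exp\Big(C\rho_n\sum_j(e^{t\zeta'_j}-1)\Big)=e^{o(D)} .
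\]
Taking $t=4K\gamma/\delta$ gives $\PP(\Omega_{n,i},\,T\zeta(i)>\delta)\le e^{-\gamma D}$ for large $n$. By Lemma~\ref{lem:deg} and exchangeability, $\PP(\Omega_n\setminus\Omega_{n,i})\le2e^{-\gamma D}$. Summing over $i$ and applying Markov's inequality completes the proof.
\end{proof}

\subsection{The problem solved by a single embedding vector}

Fix $\delta>0$. Let $\cH$ consist of $\cB^+$, the nodes with $\|\hat u_i-\tilde u_i\|>\delta$, and the nodes within distance $k$ of some $j$ with $T\zeta(j)>\delta$. Each such $j$ contributes at most $(k+1)(KD)^k$ nodes outside $\cB^+$. By \eqref{eq:close} and Lemmas~\ref{lem:deg} and~\ref{lem:loo},
\begin{equation}\label{eq:H}
|\cH|=O_p(nD^ke^{-\gamma D}).
\end{equation}
The statements below hold w.h.p., simultaneously for all $i\notin\cH$.

For $1\le t\le W$ we have $T^t\zeta(i)=T^{t-1}(T\zeta)(i)\le\delta$. For $f\in\cF$, write
\[
T^tf-T\cT^{t-1}f=\sum_{s=1}^{t-1}T^s(T-\cT)\cT^{t-1-s}f .
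\]
Since $|(T-\cT)\cT^{t-1-s}f|\le C\zeta$ pointwise,
\begin{equation}\label{eq:walk}
|T^tf(i)-T\cT^{t-1}f(i)|\le C\delta .
\end{equation}

Let $\nu^{(i)}=\beta\bar g$ for the ordered loss, and $\nu^{(i)}=\beta(\bar g+(g_i/h_i)\bar h)$ for the unordered loss. Define
\[
\Phi_i(u)=\sum_j\sum_{t\le W}\omega_t(T^t)_{ij}\,\ell(\ip u{v_j^*})+\sum_j\nu_j^{(i)}\ell(-\ip u{v_j^*}).
\]
By \eqref{eq:cov}, the second sum makes $\Phi_i$ $c_0$-strongly convex on the ball of radius $R$. We claim that
\begin{equation}\label{eq:row}
\Phi_i(\tilde u_i)\le\min_{\|u\|\le R}\Phi_i(u)+C\delta .
\end{equation}

By \eqref{eq:close}, any change of $\tilde u_i$ within the ball keeps $\tilde Z$ in $\cK$. It changes both penalties in $F$ by $o_p(1/n)$, because $B(\tilde Z)$ and $\Upsilon(\tilde Z)$ are $o_p(1)$. So $\tilde u_i$ minimizes $h_i^{-1}\tL_i$, with $\tilde V$ fixed, up to $o_p(1)$. As $i\notin\cB^+$, the row $\mu^0_i$ vanishes on $\cB$. Lemma~\ref{lem:weights} and $|\cB|=o_p(n)$ then show that $\tilde\mu_i/h_i$ and $\tilde\nu_i/h_i$ are within $o_p(1)$ in $\ell_1$ of the weights in $\Phi_i$. Finally, replacing $\tilde v_j$ by $v^*_j$ costs at most $R\sum_t\omega_tT^t\zeta(i)+Cn^{-1}\sum_j\zeta_j\le C\delta$. This proves \eqref{eq:row}.

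\subsection{The error exponents}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(a)]
Let $i\notin\cH$ be $\delta$-typical, with $c(i)=a$. Then
\[
\nabla\Phi_i(u_i^*)=-\sum_t\omega_tT^tf_a(i)+\sum_j\nu_j^{(i)}\sigma(M^*_{ij})v_j^* .
\]
By \eqref{eq:walk} and typicality, the first sum is within $C\delta$ of $\sum_t\omega_t\cT^tf_a(i)$. By the law of large numbers, this equals $\bar h_i^{-1}\sum_j\bar\mu_{ij}f_a(\lambda_j)+o_p(1)$. Typicality and \eqref{eq:norm} also give $\|\nu^{(i)}-\bar\nu_i/\bar h_i\|_1\le C\delta$. So the gradient is within $C\delta$ of $\bar h_i^{-1}\sum_j\bar G_{ij}(M^*)v_j^*=0$.

Strong convexity and \eqref{eq:row} give $\|\tilde u_i-u_i^*\|^2\le C\delta$. For a small constant $\delta$, \eqref{eq:means} then shows that $i$ is classified correctly. The remaining nodes are counted by \eqref{eq:typical} and \eqref{eq:H}, so any $\gamma_0<\min\{\gamma,\gamma_\delta\}$ will do. Exact recovery follows because $L<1/n$ forces $L=0$.
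\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}(b)]
We have $w_{\min}\ge\theta_{\min}(\tilde p+\tilde q)/\kappa>I$. We may therefore choose $\gamma>I$ at the outset, which fixes $K$.

\emph{Geometry of the limit.} Put $\vartheta=(\tilde p-\tilde q)/(\tilde p+(\kappa-1)\tilde q)\in(-1,1)$ and $\varsigma=\sgn\vartheta$. Then $Q=\vartheta I+(1-\vartheta)\kappa^{-1}11^T$, and $\psi(\vartheta)>0$ by Lemma~\ref{lem:sep}. The function $m$ depends only on the two communities, and $m_{ab}=\log H_{ab}+\text{const}$. So $m=m_0I+m_111^T$, where $m_0\ne0$ has sign $\varsigma$. Both families $u^*(a)$ and $v^*(a)$ have Gram matrix $(m^2)^{1/2}=|m_0|I+m_211^T$. In particular the $u^*(a)$ have equal norms, and expanding the squared norm of the difference shows that
\begin{equation}\label{eq:uv}
u^*(a)-u^*(b)=\varsigma\,(v^*(a)-v^*(b)).
\end{equation}

\emph{Reduction to a vote among neighbors.} Let $i\notin\cH$, and let $y_b$ be the fraction of its neighbors in community $b$. Both $\bar g$ and $\bar h$ give mass $1/\kappa+o_p(1)$ to each community. By this and \eqref{eq:walk}, $\Phi_i$ is uniformly within $C\delta$ of
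\[
\Psi_{y,t}(u)=\sum_b\phi_b(\ip u{v^*(b)}),\qquad \phi_b(x)=(y\psi(Q))_b\,\ell(x)+t\,\ell(-x),
\]
for some $t=t_i\in[c_0,C]$. The function $\Psi_{y,t}$ is $c_0$-strongly convex on the ball. Its minimizer $u(y,t)$ there is therefore unique and continuous in $(y,t)$. By \eqref{eq:row},
\begin{equation}\label{eq:near}
\|\hat u_i-u(y,t)\|\le C\sqrt\delta .
\end{equation}

Write $u=u(y,t)$ and $x_b=\ip u{v^*(b)}$. The optimality condition is $\sum_b\phi_b'(x_b)v^*(b)=-\chi u$ for some $\chi\ge0$. Taking the inner product with $v^*(a)-v^*(b)$ gives
\[
|m_0|\big(\phi_a'(x_a)-\phi_b'(x_b)\big)=-\chi(x_a-x_b).
\]
Suppose that $y_a>y_b$ and $x_a\le x_b$. The right side is then nonnegative, whereas
\[
\phi'_a(x_a)-\phi_b'(x_b)\le\phi_a'(x_b)-\phi_b'(x_b)=\psi(\vartheta)(y_a-y_b)\ell'(x_b)<0 .
\]
This is a contradiction, so $y_a>y_b$ implies $x_a>x_b$. By \eqref{eq:uv}, $\varsigma(y_a-y_b)>0$ implies $\ip u{u^*(a)-u^*(b)}>0$.

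Fix $\delta'>0$. By compactness, this inner product has a positive lower bound over all $(y,t)$ with $\varsigma(y_a-y_b)\ge\delta'$. Choose $\delta$ small in terms of that bound. By \eqref{eq:near}, \eqref{eq:means} and the equality of the norms, a node $i\notin\cH$ in community $a$ is classified correctly whenever $\varsigma(y_a-y_b)\ge\delta'$ for all $b\ne a$.

\emph{The probability of losing the vote.} Let $n_b$ be the number of neighbors of $i$ in community $b$, and let $s=\frac12|\log(\tilde p/\tilde q)|$. Given $\lambda_i$ with $c(i)=a$, the other nodes contribute independently. For $b\ne a$,
\begin{align*}
\E\big[e^{-s\varsigma(n_a-n_b)}\mid\lambda_i\big]
&\le\exp\Big\{\frac{(n-1)\rho_n\theta_i}{\kappa}\Big[\tilde p\big(\sqrt{\tilde q/\tilde p}-1\big)+\tilde q\big(\sqrt{\tilde p/\tilde q}-1\big)\Big]\Big\}\\
&\le e^{-(n-1)\rho_nI}.
\end{align*}
For $i\notin\cB^+$, the inequality $\varsigma(y_a-y_b)<\delta'$ implies $\varsigma(n_a-n_b)\le\delta'KD$. Markov's inequality and \eqref{eq:H} now give
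\[
L(\hat c,c)=O_p\big(D^ke^{-\gamma D}+e^{-(I-sK\delta')D}\big).
\]
Choosing $\delta'$ with $sK\delta'<I-I'$ finishes the proof.
\end{proof}

In this model $m_{ab}=\log(\kappa H_{ab}/\beta)$, with $2\beta$ in place of $\beta$ for the unordered loss. So $r=\kappa$ unless the row sums of $m$ vanish. This happens for one value of $\beta$, which is less than one by Jensen's inequality.

\section{Intermediate results}\label{app:inter}

\subsection{Irregular degrees}

\begin{proof}[Proof of Lemma~\ref{lem:deg}]
Given $\lambda_v$, the degree of $v$ is $\mathrm{Binomial}(n-1,\rho_nw_v)$. Hence $\E[e^{x\deg(v)}\mid\lambda_v]\le\exp\{(n-1)\rho_nw_v(e^x-1)\}$. Taking $x=-\log K$ and $x=2$ gives
\begin{align*}
\PP(\deg(v)<D/K)&\le\exp\{D(\log K)/K-(n-1)\rho_nw_{\min}(1-1/K)\},\\
\E[e^{\deg(v)};\deg(v)>KD]&\le\exp\{-KD+7w_{\max}D\},
\end{align*}
where $w_{\max}$ bounds $w_v$. Fix $\gamma'\in(\gamma,w_{\min})$. For a large enough $K$, both bounds are at most $e^{-\gamma'D}$ for large $n$. So the expectation of $(D+\deg(v))^{s+1}$ on the event that $v$ is irregular is at most $e^{-\gamma'D}$ times a polynomial in $D$.

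A regular node of $\cB(K,t)$ is joined to a nearest irregular node $v$ by a path whose other nodes have degree at most $KD$. Each $v$ therefore accounts for at most $t\deg(v)(KD)^t$ such nodes. Summing over $v$, and absorbing powers of $D$ into $e^{(\gamma'-\gamma)D}$, proves the lemma.
\end{proof}

\subsection{Sampling weights for node2vec}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\emph{Step 1: the unigram distribution.} We have $\sum_j(\deg(j)/D-w_j)^2=O_p(n/D)$, and $x\mapsto x^\alpha$ is Lipschitz on $[1/(2K),2K]$. For non-isolated nodes $(\deg(j)/D)^\alpha\le(D+\deg(j))^{|\alpha|}$. By Lemma~\ref{lem:deg}, these terms sum to $O_p(ne^{-\gamma D})$ over $\cB$. It follows that
\begin{equation}\label{eq:norm}
\sum_j(\deg(j)/D)^\alpha=n\cE(\alpha)\big(1+O_p(D^{-1/2})\big).
\end{equation}
Consequently $g_j\in[c_0/n,C/n]$ on $\cR$ w.h.p., and
\[
\sum_{j\in\cR}(g_j-\bar g_j)^2=O_p\Big(\frac1{nD}\Big),\qquad \sum_{j\in\cB}g_j=O_p(e^{-\gamma D}),\qquad \max_jg_j=O_p(1/D).
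\]
The same holds for $h$, which is the case $\alpha=1$. This gives the second part of (a), and $\|E^-\|\le\|E^-\|_F=O_p(1/(n\sqrt D))$.

\emph{Step 2: the density of the walk.} Let $\E^0$ denote expectation over the sample, given the graph, when $p=q=1$. Let $\varpi(x,z)$ equal $q/p$ if $z=x$, $q$ if $z$ is adjacent to $x$, and $1$ otherwise. Put $\bar\varpi(x,y)=\sum_zT_{yz}\varpi(x,z)$. The density of the node2vec sample is
\begin{equation}\label{eq:lr}
\Lambda=\prod_{t=1}^{k-1}\frac{\varpi(X_{t-1},X_{t+1})}{\bar\varpi(X_{t-1},X_t)} .
\end{equation}
On every graph, all numerators and denominators lie between two positive constants. Under $\E^0$ the walk is stationary and reversible, so $N\mu^0$ and $N\nu^0$ are its expected pair counts. (For the unordered loss, $\nu^0$ counts both orientations.) Thus $\mu\le C\mu^0$ and $\nu\le C\nu^0$ entrywise. The first negative draw gives $\nu_{ij}\ge h_ig_j/N$ for $i\ne j$. Also $(T^t)_{ij}\le2K/D$ for $i\in\cR$ and $1\le t\le W$. Together with Step 1, these facts prove (a) and (b).

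\emph{Step 3: the matrices $S^\pm$.} Let $\mathcal C$ be the event that two entries of the sample coincide, and put $\Theta=|\Lambda-1|+1_{\mathcal C}$. Outside $\mathcal C$, no diagonal pair occurs and the pair counts above are zero or one. For either loss, therefore, $\|S^\pm\|_1\le C\E^0\Theta$. Likewise, row $i$ and column $i$ of $S^\pm$ have $\ell_1$ norm at most $C\E^0[\Theta;\,i\text{ is in the sample}]$.

Let $\mathrm{co}(x,y)$ be the number of common neighbors of $x$ and $y$. The quantity $|\Lambda-1|$ is at most $C$ times the sum of $|\varpi-1|+|\bar\varpi-1|$ over the factors in \eqref{eq:lr}. Moreover,
\begin{equation}\label{eq:step}
|\bar\varpi(x,y)-1|\le\sum_zT_{yz}|\varpi(x,z)-1|\le C\,\frac{1+1[q\ne1]\,\mathrm{co}(x,y)}{\deg(y)} .
\end{equation}
A step from $y$ hits a previously revealed node with probability at most $k/\deg(y)$. A negative draw does so with probability at most $C\max_jg_j$.

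By stationarity, $\E^0[1/\deg(X_t)]\le n/\sum_j\deg(j)=O_p(1/D)$. Also
\[
\E^0\frac{\mathrm{co}(X_{t-1},X_t)}{\deg(X_t)}=\frac1{\sum_j\deg(j)}\sum_y\frac{\sum_xA_{xy}\mathrm{co}(x,y)}{\deg(y)}=O_p(\rho_n),
\]
because, given $\lambda$ and the edges at $y$, the inner sum has mean at most $C\rho_n\deg(y)^2$. Hence $\E^0\Theta=O_p(D^{-1}+\tau_n)$.

For the row and column bounds, note that $\max_{x\ne y}\mathrm{co}(x,y)=o_p(D)$ when $\rho_n\to0$. Indeed, $\PP(\mathrm{co}(x,y)\ge\delta D)\le(C\rho_n/\delta)^{\delta D}$, and $D\log(1/\rho_n)\gg\log n$ (consider $D\le\sqrt n$ and $D>\sqrt n$ separately).

Now let $i\in\cR$. Each entry of the sample equals $i$ with probability at most $C/n$. Given $X_s=i$, the walk consists of two independent simple random walks from $i$, which visit only nodes of degree at least $D/(2K)$. Reveal them one after the other. Using the symmetry of $\varpi$ and \eqref{eq:step}, we get $\E^0[\Theta\mid X_s=i]=o_p(1)$ uniformly in $i$. Given instead that a particular negative draw equals $i$, the conditional mean of $\Theta$ is at most $\E^0\Theta+C(h_i+g_i)=o_p(1)$. This proves (d), the operator norm bound following from the Schur test.

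\emph{Step 4: the matrix $E^+$.} We use \cite[Theorem 2.1]{llv}, which states the following for a graph with independent edges and $D_0=n\max_{ij}\E A_{ij}$. With probability at least $1-1/n$, if the weights of the edges at any set of at most $10n/D_0$ nodes are reduced, and the resulting graph $A^\circ$ has maximum degree $D_1$, then $\|A^\circ-\E A\|\le C(\sqrt{D_0}+\sqrt{D_1})$.

Apply this given $\lambda$, deleting the edges at the $2K$-irregular nodes. By Lemma~\ref{lem:deg} there are few enough of them w.h.p. With $\bar A_{ij}=\rho_n\theta_i\theta_jP_{c(i)c(j)}$ for all $i,j$, we obtain $\|A^\circ-\bar A\|=O_p(\sqrt D)$.

Let $\Delta$ be diagonal, with entry $0$ at the $2K$-irregular nodes and $1/\deg(j)$ elsewhere. Let $\bar\Delta=\diag(1/(Dw_j))$. Then $|\Delta_{jj}-\bar\Delta_{jj}|\le C|\deg(j)-Dw_j|/D^2$ for all $j$, so
\[
\|A^\circ\Delta-\bar A\bar\Delta\|\le\|A^\circ-\bar A\|\,\|\Delta\|+\|\bar A(\Delta-\bar\Delta)\|_F=O_p(D^{-1/2}).
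\]
The matrices $A^\circ\Delta$ and $\bar A\bar\Delta$ have bounded norm, and $\|\bar A\|\le CD$. Telescoping gives
\[
\|(A^\circ\Delta)^{t-1}A^\circ-(\bar A\bar\Delta)^{t-1}\bar A\|=O_p(\sqrt D).
\]
For $t\le W$, the rows in $\cR$ of the first matrix equal those of $\diag(\deg)T^t$. Since $\sum_{j:c(j)=b}\theta_j=n\pi_b(1+O_p(n^{-1/2}))$, the entries of the second matrix are, uniformly,
\[
Dw_i\frac{(Q^t)_{c(i)c(j)}\theta_j}{n\pi_{c(j)}}\big(1+O_p(n^{-1/2})\big).
\]
Sum with weights $\omega_t$, divide by $\sum_j\deg(j)$ using \eqref{eq:norm}, and restrict to $\cR\times\cR$. This proves (c).
\end{proof}

\subsection{Separation of the limiting vectors}

\begin{lemma}\label{lem:sep}
The polynomial $\psi$ is positive on $(-1,1]$. If the loss is ordered, or if $\bar g=\bar h$, then the $u^*(a)$ are distinct if and only if no two rows of $P$ are proportional.
\end{lemma}

\begin{proof}
Positivity is clear on $[0,1]$. On $(-1,0)$ the terms of $\psi$ alternate in sign and strictly decrease in size, and the first is positive. The stochastic matrix $Q$ is reversible with positive entries. Its eigenvalues therefore lie in $(-1,1]$, and $\psi(Q)$ is invertible. In the stated cases, $m(a,\cdot)=m(a',\cdot)$ exactly when rows $a$ and $a'$ of $H=Q\psi(Q)$ agree. This happens exactly when the same rows of $Q$ agree, that is, when those of $P$ are proportional.
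\end{proof}

For planted partitions in scenario (ii) we have $\bar g=\bar h$, so the lemma applies.

\section{The unordered loss when $\alpha\ne1$}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Encode the community of $i$ by $s_i\in\{\pm1\}$ and the value of $\theta_i$ by $t_i\in\{\pm1\}$. The graph is an SBM with four equally likely blocks $(s,t)$, and Theorem~\ref{thm:gram} applies to it under scenario (ii). Both descriptions of the model give the same population weights, so
\[
M^*_{ij}=\log\big(1+\vartheta\psi(\vartheta)s_is_j\big)+J(\theta_i,\theta_j),\qquad
J(\theta,\theta')=\log\frac{\E\theta_1^\alpha}{\beta(\theta^{\alpha-1}+\theta'^{\alpha-1})},
\]
where $\vartheta=(\tilde p-\tilde q)/(\tilde p+\tilde q)$. The first term equals $a_0+a_1s_is_j$, where $a_0,a_1\to0$ as $\vartheta\to0$.

This kernel is symmetric, so $\Gamma^*=U^*U^{*T}$ is given by its absolute value as an operator. The function $s$ is orthogonal to all functions of $t$. Hence
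\[
\Gamma^*_{ij}=|a_1|s_is_j+a_2t_it_j+a_3(t_i+t_j)+a_4,\qquad a_2=\ip t{|J+a_0|\,t}.
\]
Since $\alpha\ne1$, the two columns of $J$ differ. So $Jt\ne0$ and $\ip t{|J|\,t}>0$. By continuity, $a_2>|a_1|$ when $|\vartheta|$ is small.

A partition into two clusters determines, up to sign, a unit vector $y\perp1$ which is constant on each cluster. Exact $2$-means maximizes $y^T\hat U\hat U^Ty$. By Theorem~\ref{thm:gram}, uniformly over partitions,
\[
n^{-1}y^T\hat U\hat U^Ty=|a_1|\ip y{s/\sqrt n}^2+a_2\ip y{t/\sqrt n}^2+o_p(1).
\]
The vectors $1/\sqrt n$, $s/\sqrt n$ and $t/\sqrt n$ are asymptotically orthonormal, and splitting by $t$ achieves $a_2-o_p(1)$. The optimal partition must therefore have $\ip y{t/\sqrt n}^2\to1$. It agrees with the split by $t$ on all but $o_p(n)$ nodes. As $t$ is independent of $s$, we conclude that $L(\hat c,c)\to1/2$ in probability.
\end{proof}

\end{document}
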